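# Kemeny consensus from a doubly stochastic matrix: beyond the factor two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile of rankings of $n$ items is often summarized by its *position matrix*, the doubly stochastic matrix recording how frequently each item receives each rank. This paper asks how good a consensus can be extracted from that matrix alone, and makes three contributions. It first determines exactly the largest error made when the Kendall distance is linearized at a given ranking: up to a Hamming term, it is the gap in the Diaconis–Graham inequality at that ranking. It then derives a randomized rule that reads only the position matrix and approximates the Kemeny median within a factor $5/3$, or $5/3+\varepsilon$ in polynomial time. This improves on the factor $2$ of the footrule median, whereas asymptotically no deterministic rule beats $2$ and no randomized rule beats $3/2$. Finally, it settles the same question for the Cayley and Ulam distances, where the optimal factors are $2-o(1)$ and $\Theta(\sqrt n)$.

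## 1 Introduction

Since Borda and Condorcet, there have been two ways of summarizing a collection of rankings. One counts how often each item occupies each position, and the other how often each item precedes each other item. The standard notion of consensus, the Kemeny median, belongs to the second tradition. It is NP-hard to compute [BTT89], but has a polynomial-time approximation scheme when the pairwise counts are known [KS07].

The first tradition produces a doubly stochastic matrix. This matrix is the first-order summary of ranked data [Dia89], and it is all that remains when ranks are reported item by item, with no link between the reports of one voter. Very different profiles can share it, and Boehmer et al. [BCF+23] ask how much information it contains. Clémençon and Jakubowicz [CJ10] proposed to carry out rank aggregation inside the set of such matrices, equipped with transportation distances, and then to draw a ranking at random from a median matrix. Their framework contains the Hamming and footrule distances. They proved that it misses the Cayley distance, and gave no approximation guarantee for the rankings drawn.

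The present paper studies what *any* procedure based on the position matrix can guarantee. For the Kemeny median, the best ratio we are aware of is $2$, attained by the footrule median [DKNS01] through the Diaconis–Graham inequality [DG77]. Borda's rule has a ratio of at most $5$ [CFR10].

Our main result is a rule with ratio $5/3$. It rests on a dichotomy: if the footrule median is a poor Kemeny ranking, then the position matrix nearly determines the Kemeny score of *every* ranking. Table 1 collects our bounds. They are asymptotically tight, except that the best randomized ratio for the Kendall distance is only located between $3/2$ and $5/3$.

| distance | deterministic rules | randomized rules |
|---|---|---|
| Kendall | $2-o(1)$ | between $3/2-o(1)$ and $5/3$ |
| Cayley | $2-o(1)$ | $2-o(1)$ |
| Ulam | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

**Table 1.** Best approximation ratio for the median, given only the position matrix.

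Section 2 fixes notation and explains why the factor $2$ is a barrier. The linearization of the Kendall distance is analyzed in Section 3, and the aggregation rule is deduced in Section 4. Section 5 deals with running time and stability, and Section 6 with the Cayley and Ulam distances. The longer proofs are gathered in the Appendix.

## 2 Preliminary background

This section defines the rules under study and describes the obstacles they face.

### 2.1 Definitions and notation

**Rankings and matrices.** Let $n\ge2$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. Its matrix is $M^\sigma=(\mathbb I\{\sigma(i)=a\})_{i,a}$. We write $\mathcal K_n$ for the set of $n\times n$ doubly stochastic matrices and $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$.

A *profile* is a probability distribution $P$ on $\mathfrak S_n$, for instance the empirical distribution of a list of ballots. Its *position matrix* is $A_P=\mathbb E_{\sigma\sim P}[M^\sigma]\in\mathcal K_n$.

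**Medians.** For a function $d$ of two rankings, set
$$d(\pi,P)=\mathbb E_{\sigma\sim P}[d(\pi,\sigma)],\qquad d^*(P)=\min_{\pi\in\mathfrak S_n}d(\pi,P).$$
When $d$ is a distance, a minimizer is called a *median*. Five distances will be used.

- **The Kendall distance** $d_\tau(\pi,\sigma)$ is the number of pairs of items that $\pi$ and $\sigma$ order differently. Its medians are the *Kemeny medians*.
- **The footrule distance** is $d_1(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|$.
- **The Hamming distance** is $d_0(\pi,\sigma)=\sum_i\mathbb I\{\pi(i)\ne\sigma(i)\}$.
- **The Cayley distance** $d_C(\pi,\sigma)$ is $n$ minus the number of cycles of $\sigma\pi^{-1}$.
- **The Ulam distance** $d_U(\pi,\sigma)$ is the least number of items whose deletion leaves the others in the same order under $\pi$ and $\sigma$.

**Theorem 1 (Diaconis–Graham [DG77]).** *On $\mathfrak S_n$, one has $d_\tau+d_C\le d_1\le 2d_\tau$.*

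**Definition 1.** (Positional rule) *A positional rule assigns to each $A\in\mathcal K_n$ a possibly random ranking $\hat\pi(A)$. It has ratio $\lambda$ for the distance $d$ if*
$$\mathbb E\big[d(\hat\pi(A_P),P)\big]\le\lambda\, d^*(P)\quad\text{for every profile }P.$$

All scoring rules are positional, and so are the procedures tested in [CJ10]. Another example is obtained by minimizing
$$f(\pi,A)=\sum_{i,a}A_{i,a}\,|\pi(i)-a|$$
over $\pi$, which is a linear assignment problem. Since $f(\pi,A_P)=d_1(\pi,P)$, the result is a footrule median. By Theorem 1, this rule has ratio $2$ for $d_\tau$.

### 2.2 An example

Given $\pi\in\mathfrak S_n$, let $P_\pi$ be the Condorcet cycle generated by $\pi$. This is the uniform distribution on the rotations $\sigma_t(i)\equiv\pi(i)+t \pmod n$, for $0\le t<n$. Whatever $\pi$ is, the position matrix of $P_\pi$ is the matrix $J$ whose entries all equal $1/n$.

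We have $d_\tau(\pi,\sigma_t)=t(n-t)$. Moreover, the reversed ranking $\bar\pi=n+1-\pi$ satisfies $d_\tau(\pi,\cdot)+d_\tau(\bar\pi,\cdot)=\binom n2$. Hence
$$d_\tau(\pi,P_\pi)=\frac{(n-1)(n+1)}6,\qquad d_\tau(\bar\pi,P_\pi)=\frac{(n-1)(2n-1)}6 .$$

A deterministic rule outputs some ranking on the input $J$, and that ranking is $\bar\pi$ for some $\pi$. Against a randomized rule, draw $\pi$ uniformly. Each $\sigma_t$ is then uniform and independent of the output, so the expected cost is $n(n-1)/4$. This proves the following.

**Proposition 1.** *For the Kendall distance, every deterministic positional rule has ratio at least $(2n-1)/(n+1)$, and every positional rule has ratio at least $3n/(2n+2)$.*

### 2.3 Changing the cost does not help

One might try to replace the footrule by a transportation distance closer to $d_\tau$. Following [CJ10], let $c$ be a cost on pairs of matrix entries, with values in $[0,+\infty]$. Assume that it is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Let $d_{c,1}(A,A')$ be the least cost of transporting $A$ onto $A'$.

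**Proposition 2.** *If $d_\tau(\pi,\sigma)\le d_{c,1}(M^\pi,M^\sigma)\le\lambda\,d_\tau(\pi,\sigma)$ for all $\pi,\sigma\in\mathfrak S_n$, then $\lambda\ge(2n-3)/(n-1)$.*

Asymptotically, then, no fixed cost approximates $d_\tau$ better than the footrule. We use instead an approximation that depends on the data.

## 3 Linearizing the Kendall distance

The Kendall distance $d_\tau(\pi,\sigma)$ is a quadratic function of $M^\sigma$. The position matrix gives the expectation of each of its tangents, and we now measure how far a tangent can be from the truth.

### 3.1 Definitions

Let $S$ be the skew-symmetric matrix with entries $S_{a,b}=\operatorname{sgn}(b-a)$, where $\operatorname{sgn}0=0$. Set $S^\sigma=M^\sigma S(M^\sigma)^{\mathsf T}$, so that $S^\sigma_{i,j}=\operatorname{sgn}(\sigma(j)-\sigma(i))$. For skew-symmetric matrices, write $\langle X,Y\rangle=\sum_{i<j}X_{i,j}Y_{i,j}$. Then
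$$d_\tau(\pi,\sigma)=\tfrac12\tbinom n2-\tfrac12\langle S^\pi,S^\sigma\rangle .$$

**Definition 2.** (Linearized score) *For $\alpha,\pi\in\mathfrak S_n$ and $A\in\mathcal K_n$, let*
$$T_\alpha(A)=AS(M^\alpha)^{\mathsf T}+M^\alpha SA^{\mathsf T}-S^\alpha,\qquad L_\alpha(\pi,A)=\tfrac12\tbinom n2-\tfrac12\langle S^\pi,T_\alpha(A)\rangle .$$

The affine map $T_\alpha$ is the tangent of $A\mapsto ASA^{\mathsf T}$ at $M^\alpha$. Its remainder at $M^\sigma$ is
$$R(\alpha,\sigma)=(M^\sigma-M^\alpha)\,S\,(M^\sigma-M^\alpha)^{\mathsf T}=S^\sigma-T_\alpha(M^\sigma).$$
Therefore
$$L_\alpha(\pi,M^\sigma)-d_\tau(\pi,\sigma)=\tfrac12\langle S^\pi,R(\alpha,\sigma)\rangle. \tag{1}$$

For vectors $x,y$, let $x\wedge y=xy^{\mathsf T}-yx^{\mathsf T}$, and define
$$\Delta(i,j,k)=e_i\wedge e_j+e_j\wedge e_k+e_k\wedge e_i .$$
This matrix vanishes if two of the indices coincide. Otherwise we call it a *triangle*. A ranking agrees with either one or two arcs of a directed $3$-cycle, so
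$$\langle S^\pi,\Delta\rangle\in\{-1,+1\}\quad\text{for every ranking $\pi$ and every triangle }\Delta. \tag{2}$$

### 3.2 The linearization error

Define the *gap* between two rankings by
$$g(\alpha,\sigma)=d_1(\alpha,\sigma)-d_\tau(\alpha,\sigma)-\tfrac12d_0(\alpha,\sigma).$$

**Theorem 2.** (Triangle decomposition) *For all $\alpha,\sigma\in\mathfrak S_n$, the matrix $R(\alpha,\sigma)$ is a sum of exactly $2g(\alpha,\sigma)$ triangles, repetitions allowed. Each of them satisfies $\langle S^\alpha,\Delta\rangle=\langle S^\sigma,\Delta\rangle=1$.*

By (1) and (2), it follows that $|L_\alpha(\pi,M^\sigma)-d_\tau(\pi,\sigma)|\le g(\alpha,\sigma)$ for every $\pi$. For $\pi=\alpha$, the difference equals $+g(\alpha,\sigma)$. Averaging over $\sigma\sim P$ gives the key result.

**Corollary 1.** *For every profile $P$ and every $\alpha\in\mathfrak S_n$,*
$$\max_{\pi\in\mathfrak S_n}\big|L_\alpha(\pi,A_P)-d_\tau(\pi,P)\big|\;=\;g(\alpha,P)\;\le\; d_1(\alpha,P)-d_\tau(\alpha,P). \tag{3}$$

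The inequality $d_\tau\le d_1$ says only that the right-hand side is nonnegative. Corollary 1 shows that this slack, measured at a single ranking, controls the Kemeny scores of all $n!$ rankings.

*Remark 1.* (On earlier work) The matrix $R(\alpha,\sigma)$ records the signed intersections of the chords joining $\alpha(i)$ to $\sigma(i)$ in a disk. Theorem 2 was suggested by Thurston's triple diagrams [Thu04], which realize such a system of chords by curves meeting three at a time. His Theorem 9 counts the triple points. Our proof is self-contained, and its induction is similar to the bridge decompositions of Postnikov's plabic graphs [Pos06]. A different topological reading of the Diaconis–Graham gap, through links, is given by Cornwell and McNew [CM24]. We are not aware of an earlier use of this gap to control the distance to a third ranking.

## 4 From position matrices to Kemeny rankings

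We now turn Corollary 1 into an aggregation procedure.

**Definition 3.** (Two-ranking rule) *Given $A\in\mathcal K_n$:*

1. *let $\alpha$ minimize $f(\cdot,A)$;*
2. *let $\beta$ minimize $L_\alpha(\cdot,A)$;*
3. *output $\alpha$ with probability $2/3$ and $\beta$ with probability $1/3$.*

Ties are broken arbitrarily.

**Theorem 3.** *The two-ranking rule has ratio $5/3$ for the Kendall distance. More precisely, every profile $P$ with position matrix $A$ satisfies*
$$\tfrac23\,d_\tau(\alpha,P)+\tfrac13\,d_\tau(\beta,P)\;\le\;\tfrac13\,d_\tau^*(P)+\tfrac23\,d_1^*(P)\;\le\;\tfrac53\,d_\tau^*(P).$$

*Proof.* Let $\pi$ be a Kemeny median, and let $G=d_1^*(P)-d_\tau(\alpha,P)$. Since $\alpha$ is a footrule median, $G$ is the right-hand side of (3). Applying (3) to $\beta$ and then to $\pi$ gives
$$d_\tau(\beta,P)\le L_\alpha(\beta,A)+G\le L_\alpha(\pi,A)+G\le d_\tau^*(P)+2G .$$
Rearranging yields the first inequality. The second follows from $d_1\le2d_\tau$. $\square$

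In particular, the position matrix determines two rankings, one of which is a $5/3$-approximation. By Proposition 1, a single ranking cannot achieve this for large $n$.

*Remark 2.* (Back to the example) Take $A=J$. For $\alpha(i)<\alpha(j)$, one finds $T_\alpha(J)_{i,j}=2(\alpha(j)-\alpha(i))/n-1$. Thus $L_\alpha(\cdot,J)$ is exactly the Kemeny score of $P_{\bar\alpha}$, the profile that defeats $\alpha$ in Section 2.2, and $\beta$ is a median of that profile. On this profile the rule costs at least $\frac23\cdot\frac{2n-1}{n+1}+\frac13$ times the optimum. Our analysis of the rule is therefore asymptotically tight.

*Remark 3.* (One more number) Randomization can be dropped if the single number $d_\tau(\alpha,P)$ is also available. Output $\alpha$ when this number is at most $\frac56d_1^*(P)$, and output $\beta$ otherwise. In the latter case $G<\frac16d_1^*(P)\le\frac13d_\tau^*(P)$. In both cases the cost is at most $\frac53d_\tau^*(P)$.

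*Remark 4.* (Ties) Theorem 3 also covers ballots with ties, such as top-$k$ lists, when a tied pair costs $1/2$. It suffices to break ties uniformly at random, which spreads each tied item evenly over the ranks of its class.

## 5 Computational aspects

We now show that the rule can be implemented in polynomial time with an arbitrarily small loss, and that it tolerates errors in its input.

### 5.1 Computing the second ranking

For $i\ne j$, set $w_{i,j}=\frac12(1+T_\alpha(A)_{i,j})$. Then $w_{i,j}+w_{j,i}=1$ and
$$L_\alpha(\pi,A)=\sum_{(i,j):\ \pi(i)<\pi(j)}w_{j,i}. \tag{4}$$
Step 2 of the rule is thus a weighted feedback arc set problem. Kenyon-Mathieu and Schudy [KS07] proved that, for each fixed $\varepsilon>0$, (4) can be minimized within a factor $1+\varepsilon$ in polynomial time, provided that the weights are nonnegative and satisfy $w_{i,j}+w_{j,i}=1$.

For a general $\alpha$, our weights may be negative. The choice made in Step 1 prevents this.

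**Proposition 3.** *If $\alpha$ minimizes $f(\cdot,A)$, then $0\le w_{i,j}\le1$ for all $i\ne j$.*

### 5.2 Stability

We measure errors with the Kantorovich extension of the footrule from [CJ10], which can be written
$$W(A,A')=\sum_{i=1}^n\sum_{t=1}^{n-1}\Big|\sum_{a\le t}(A_{i,a}-A'_{i,a})\Big| .$$

**Theorem 4.** *For each fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm which, given a rational $A\in\mathcal K_n$, outputs a ranking $\hat\pi$ such that, for every profile $P$,*
$$\mathbb E[d_\tau(\hat\pi,P)]\le\big(\tfrac53+\varepsilon\big)\,d_\tau^*(P)+(2+\varepsilon)\,W(A,A_P).$$

It is therefore enough to estimate the rank distribution of each item separately, in transportation distance. Different items may be observed on different samples of voters, and the histograms may be perturbed for privacy. The footrule median, with its factor $2$, is used in the latter setting in [HMSV25].

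## 6 Other distances

We finally consider two other classical distances. Neither allows an improvement of the kind found in Section 4.

### 6.1 The Cayley distance

The Cayley distance is within a factor $2$ of the Hamming distance, just as the Kendall distance is within a factor $2$ of the footrule. Here, however, randomization brings no asymptotic gain.

**Proposition 4.** *For the Cayley distance, the Hamming median is a positional rule with ratio $2$. Every positional rule has ratio at least $2(n-H_n)/(n-1)$, where $H_n=\sum_{k=1}^n1/k$.*

### 6.2 The Ulam distance

For the Ulam distance no constant ratio is possible. The optimal order is attained by a robust version of Borda's rule, in which the mean rank is replaced by Huber's location estimate [Hub64]. Let
$$\psi(x)=\max\big(-\sqrt n,\min(\sqrt n,x)\big),\qquad h_i(t)=\sum_aA_{i,a}\,\psi(t-a).$$
The function $h_i$ is continuous and nondecreasing, and ranges from $-\sqrt n$ to $\sqrt n$. Let $t_i$ be its smallest zero.

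**Theorem 5.** *For the Ulam distance, sorting the items by increasing $t_i$ is a deterministic positional rule with ratio $1+100\sqrt n$. Every positional rule has ratio at least $(n-1)/(10\sqrt n)-1$.*

## 7 Conclusion

We have examined how much of a consensus survives when a profile is reduced to a doubly stochastic matrix. For the Cayley and Ulam distances, the loss is $2-o(1)$ and $\Theta(\sqrt n)$ respectively. For the Kendall distance, the factor $2$ is optimal for deterministic rules, but a random choice between two rankings lowers it to $5/3$. We have not determined the optimal randomized ratio, whose limit superior as $n\to\infty$ lies in $[3/2,5/3]$. We conjecture that it is $3/2$, so that the Condorcet cycles of Section 2.2 would be the worst case.

## Appendix - Technical Proofs

### Proof of Proposition 2

Since $c$ satisfies the triangle inequality, $d_{c,1}(A,A')$ is the least cost of a nonnegative flow with divergence $A-A'$. It is therefore a subadditive function of $A-A'$.

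Let $\theta$ be the transposition of $1$ and $n$, so that $d_\tau(\mathrm{id},\theta)=2n-3$. We have
$$M^\theta-M^{\mathrm{id}}=\sum_{z=1}^{n-1}(e_1-e_n)(e_{z+1}-e_z)^{\mathsf T}.$$
The $z$-th term equals $M^{\sigma'}-M^\sigma$, where $\sigma$ gives the items $1$ and $n$ the ranks $z$ and $z+1$, and $\sigma'$ exchanges these two ranks. As $d_\tau(\sigma,\sigma')=1$, each term costs at most $\lambda$. Hence $2n-3\le(n-1)\lambda$. $\square$

### Proof of Theorem 2

**Step 1: the value at the point of tangency.** For any square matrix $X$, we have $\langle S^\pi,X-X^{\mathsf T}\rangle=\sum_{i,j}S^\pi_{i,j}X_{i,j}$. Taking $X=AS(M^\alpha)^{\mathsf T}$ gives
$$L_\alpha(\pi,A)=\tfrac12\tbinom n2+\tfrac12\langle S^\pi,S^\alpha\rangle-\tfrac12\sum_{i,a}A_{i,a}\sum_jS^\pi_{i,j}\operatorname{sgn}(\alpha(j)-a). \tag{5}$$
For two ranks $a$ and $a'$, counting the ranks strictly between them shows that
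$$\sum_{b=1}^n\operatorname{sgn}(b-a')\operatorname{sgn}(b-a)=n-1-2|a-a'|+\mathbb I\{a\ne a'\}.$$
Using this with $a'=\alpha(i)$ in (5), we obtain
$$L_\alpha(\alpha,A)=f(\alpha,A)-\tfrac12\sum_i\big(1-A_{i,\alpha(i)}\big). \tag{6}$$
In particular, $L_\alpha(\alpha,M^\sigma)=d_1(\alpha,\sigma)-\frac12d_0(\alpha,\sigma)$. Both $R$ and $g$ are symmetric in their two arguments, so (1) yields
$$\langle S^\alpha,R(\alpha,\sigma)\rangle=\langle S^\sigma,R(\alpha,\sigma)\rangle=2g(\alpha,\sigma). \tag{7}$$

**Step 2: the effect of an adjacent exchange.** Fix $1\le z<n$ and let
$$i=\alpha^{-1}(z),\quad j=\alpha^{-1}(z+1),\quad k=\sigma^{-1}(z),\quad l=\sigma^{-1}(z+1).$$
Let $\alpha'$ be obtained from $\alpha$ by exchanging the ranks of $i$ and $j$. We claim that
$$R(\alpha,\sigma)=R(\alpha',\sigma)+\Delta(i,j,k)+\Delta(i,j,l). \tag{8}$$

Set $V=M^\sigma-M^\alpha$, $x=e_j-e_i$ and $u=e_{z+1}-e_z$. Then $M^\sigma-M^{\alpha'}=V+xu^{\mathsf T}$. Since $Su=e_z+e_{z+1}$, the vector $y=VSu$ is
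$$y=e_k+e_l-e_i-e_j=(e_k-e_i)+(e_l-e_i)-x .$$
Using $S^{\mathsf T}=-S$ and $u^{\mathsf T}Su=0$, we get
$$R(\alpha',\sigma)=VSV^{\mathsf T}+yx^{\mathsf T}-xy^{\mathsf T}=R(\alpha,\sigma)-x\wedge y .$$
Finally, $x\wedge x=0$ and $(e_j-e_i)\wedge(e_m-e_i)=\Delta(i,j,m)$ for every $m$. This proves (8).

**Step 3: induction.** Call a triangle *$\sigma$-positive* if $\langle S^\sigma,\Delta\rangle=1$. We show, by induction on $n+d_\tau(\alpha,\sigma)$, that $R(\alpha,\sigma)$ is a possibly empty sum of $\sigma$-positive triangles. We allow $n=1$ here, in which case $R=0$.

*Case 1: $\alpha(m)=\sigma(m)$ for some item $m$.* Row $m$ of $M^\sigma-M^\alpha$ vanishes, hence so do row $m$ and column $m$ of $R$. The other entries are
$$R_{i,j}=\operatorname{sgn}(\sigma(j)-\sigma(i))-\operatorname{sgn}(\alpha(j)-\sigma(i))-\operatorname{sgn}(\sigma(j)-\alpha(i))+\operatorname{sgn}(\alpha(j)-\alpha(i)).$$
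Delete the item $m$ and renumber the remaining ranks. The same increasing map is applied to the ranks of both rankings, so these entries are unchanged, and so is the positivity of each remaining triangle. The number of items decreases and the Kendall distance does not increase. The induction hypothesis applies.

*Case 2: $\alpha(m)\ne\sigma(m)$ for every item $m$.* The item ranked first by $\alpha$ has $\sigma(m)>\alpha(m)$, and the item ranked last has $\sigma(m)<\alpha(m)$. Hence there is a $z$ such that, in the notation of Step 2, $\sigma(i)>\alpha(i)$ and $\sigma(j)<\alpha(j)$. This means that
$$\sigma(j)\le z=\sigma(k)<\sigma(l)=z+1\le\sigma(i).$$
The rankings $\alpha$ and $\sigma$ disagree on the pair $\{i,j\}$, so $d_\tau(\alpha',\sigma)=d_\tau(\alpha,\sigma)-1$. The induction hypothesis therefore applies to $R(\alpha',\sigma)$.

Now let $m\in\{k,l\}$. If $m\in\{i,j\}$, then $\Delta(i,j,m)=0$. Otherwise $\sigma(j)<\sigma(m)<\sigma(i)$, and
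$$\langle S^\sigma,\Delta(i,j,m)\rangle=S^\sigma_{i,j}+S^\sigma_{j,m}+S^\sigma_{m,i}=-1+1+1=1 .$$
By (8), the induction is complete.

**Step 4: counting.** Each triangle of the sum contributes $1$ to $\langle S^\sigma,R\rangle$. By (7), there are exactly $2g(\alpha,\sigma)$ of them. Since $\langle S^\alpha,R\rangle=2g(\alpha,\sigma)$ as well, (2) forces $\langle S^\alpha,\Delta\rangle=1$ for each of them. $\square$

### Proof of Proposition 3

Let $\varphi_i(t)=\sum_rA_{i,r}\operatorname{sgn}(t-r)$. This function is nondecreasing, with values in $[-1,1]$. It is almost everywhere the derivative of $t\mapsto\sum_rA_{i,r}|t-r|$.

Take two items with $a=\alpha(i)<b=\alpha(j)$. By Definition 2,
$$T_\alpha(A)_{i,j}=\varphi_i(b)-\varphi_j(a)-1\le1 .$$
Exchanging the ranks of $i$ and $j$ cannot decrease $f(\cdot,A)$, so $\int_a^b\varphi_i\ge\int_a^b\varphi_j$. By monotonicity,
$$(b-a)\,\varphi_i(b)\ge\int_a^b\varphi_i\ge\int_a^b\varphi_j\ge(b-a)\,\varphi_j(a).$$
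Thus $T_\alpha(A)_{i,j}\ge-1$, and both $w_{i,j}$ and $w_{j,i}$ lie in $[0,1]$. $\square$

### Proof of Theorem 4

Compute $\alpha$ by solving the assignment problem. By Proposition 3 and [KS07], we can then find in polynomial time a ranking $\beta$ that minimizes $L_\alpha(\cdot,A)$ within a factor $1+\varepsilon$. Output $\alpha$ with probability $2/3$ and $\beta$ with probability $1/3$.

By (6), the minimum of $L_\alpha(\cdot,A)$ is at most $f(\alpha,A)$. Hence, for every $\pi$,
$$L_\alpha(\beta,A)\le L_\alpha(\pi,A)+\varepsilon f(\alpha,A). \tag{9}$$

Let $\delta=W(A,A_P)$. Summation by parts shows that
$$\Big|\sum_{i,a}\chi_i(a)\,(A-A_P)_{i,a}\Big|\le\delta$$
whenever $|\chi_i(a+1)-\chi_i(a)|\le1$ for all $i$ and $a$. This applies to $\chi_i(a)=|\pi(i)-a|$. It also applies to the functions $\chi_i(a)=\frac12\sum_jS^\pi_{i,j}\operatorname{sgn}(\alpha(j)-a)$ appearing in (5), because passing from $a$ to $a+1$ changes only two of the signs, each by one unit. Thus, for every $\pi$,
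$$|f(\pi,A)-d_1(\pi,P)|\le\delta,\qquad|L_\alpha(\pi,A)-L_\alpha(\pi,A_P)|\le\delta. \tag{10}$$

Now let $\pi$ be a Kemeny median of $P$. By (10) and Theorem 1,
$$f(\alpha,A)\le f(\pi,A)\le2d_\tau^*(P)+\delta,\qquad d_1(\alpha,P)\le2d_\tau^*(P)+2\delta .$$
Combining (3), (9) and (10) gives
$$d_\tau(\beta,P)\le d_\tau^*(P)+2\big(d_1(\alpha,P)-d_\tau(\alpha,P)\big)+2\delta+\varepsilon f(\alpha,A).$$
Therefore
$$2d_\tau(\alpha,P)+d_\tau(\beta,P)\le(5+2\varepsilon)\,d_\tau^*(P)+(6+\varepsilon)\,\delta,$$
and dividing by $3$ proves the theorem. $\square$

### Proof of Proposition 4

A cycle of $\sigma\pi^{-1}$ of length $\ell\ge2$ contributes $\ell$ to $d_0$ and $\ell-1$ to $d_C$. Hence $d_C\le d_0\le2d_C$. Since $d_0(\pi,P)=n-\sum_i(A_P)_{i,\pi(i)}$, the Hamming median is positional, and it has ratio $2$ for $d_C$.

For the lower bound, let $Q_\pi$ be uniform on the $n$ rankings $\sigma_t(i)\equiv t-\pi(i)\pmod n$. Its position matrix is $J$. The permutation $\sigma_t\pi^{-1}$ is the involution $a\mapsto t-a$, and each $a$ is fixed for exactly one value of $t$. Thus $d_C^*(Q_\pi)\le d_C(\pi,Q_\pi)=(n-1)/2$.

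If $\pi$ is drawn uniformly, each $\sigma_t$ is uniform and independent of the output of the rule. A uniform permutation has $H_n$ cycles on average. So, for some $\pi$, the rule has expected cost at least $n-H_n$ on $Q_\pi$. $\square$

### Proof of Theorem 5

**Upper bound.** Write $s=\sqrt n$ and $k=d_U^*(P)$. If $k>s/100$, every ranking has cost at most $n<100sk$. We may thus assume that $k\le s/100$. Name the items so that the identity is an Ulam median.

For each $\sigma$, choose a set $B_\sigma$ of $d_U(\mathrm{id},\sigma)$ items outside which $\sigma$ is increasing. An item $i\notin B_\sigma$ has the same predecessors outside $B_\sigma$ in both rankings, so $|\sigma(i)-i|\le|B_\sigma|$. By Markov's inequality, the event $\mathcal E=\{|B_\sigma|\le s/10\}$ has probability at least $0.9$.

Call an item $i$ *good* if $\mathbb P\{i\in B_\sigma\}\le1/(100s)$. These probabilities sum to $k$, so at most $100sk$ items are not good.

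If $i$ is good, then $|\sigma(i)-i|\le s/10$ with probability at least $0.89$. Therefore
$$h_i(i+s/2)\ge0.89\cdot0.4s-0.11s>0,$$
and similarly $h_i(i-s/2)<0$. It follows that $|t_i-i|<s/2$.

Let $i<j$ be good items, and consider $Z=\psi(t_i-\sigma(i))-\psi(t_i-\sigma(j))$.

- If $i,j\notin B_\sigma$, then $\sigma(j)\ge\sigma(i)+1$, so $Z\ge0$.
- If in addition $\mathcal E$ holds, then $|t_i-\sigma(i)|\le0.6s$, so $Z\ge\min(1,0.4s)\ge0.4$. This case has probability at least $0.88$.
- If $i$ or $j$ lies in $B_\sigma$, then $Z\ge-2s$. This case has probability at most $2/(100s)$.

Hence $h_i(t_i)-h_j(t_i)=\mathbb E[Z]\ge0.352-0.04>0$. As $h_i(t_i)=0$, we get $h_j(t_i)<0$, and so $t_j>t_i$.

The output $\hat\pi$ thus orders the good items as the identity does, which gives $d_U(\hat\pi,\mathrm{id})\le100sk$. By the triangle inequality, $d_U(\hat\pi,P)\le(1+100s)k$.

**Lower bound.** Let $m=2\lfloor n/2\rfloor$, and let $\ell$ be the largest odd integer not exceeding $\sqrt n$. Then $\ell<m$ and $\ell+1\ge\frac23(\ell+2)>\frac23\sqrt n$. When $n$ is odd, the item $n$ is ranked last in all the ballots below.

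On $\{1,\dots,m\}$, with ranks taken modulo $m$, define
$$\sigma_t(i)\equiv i+t\qquad(0\le t<\ell),$$
$$\sigma_\ell(2r-1)\equiv2r-1+\ell,\qquad\sigma_\ell(2r)=2r-1\qquad(1\le r\le m/2).$$
The map $\sigma_\ell$ sends the odd items bijectively to the even ranks, and the even items bijectively to the odd ranks. It is therefore a ranking.

Let $P$ be uniform on $\sigma_0,\dots,\sigma_\ell$. Since $d_U(\mathrm{id},\sigma_t)\le t$ for $t<\ell$,
$$d_U(\mathrm{id},P)\le\ell+\frac n{\ell+1}\le\tfrac52\sqrt n .$$
The items $2r-1$ and $2r$ both receive each of the ranks $2r-1,\dots,2r-1+\ell$ (modulo $m$) exactly once. They thus have the same row in $A_P$.

Let $\theta$ be a product of some of the transpositions $(2r-1\ \ 2r)$, and let $P^\theta$ be the law of $\sigma\circ\theta$ for $\sigma\sim P$. Then $A_{P^\theta}=A_P$ and $d_U(\theta,P^\theta)\le\frac52\sqrt n$.

Draw $\theta$ uniformly among these products. The output $\hat\pi$ of a positional rule on $P^\theta$ is independent of $\theta$. So each of the $m/2$ disjoint pairs is ordered differently by $\hat\pi$ and $\theta$ with probability $1/2$. Each such pair forces a deletion, whence $\mathbb E[d_U(\hat\pi,\theta)]\ge m/4\ge(n-1)/4$.

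If the rule has ratio $\lambda$, the triangle inequality gives
$$\frac{n-1}4\le\mathbb E\big[d_U(\hat\pi,P^\theta)+d_U(\theta,P^\theta)\big]\le(\lambda+1)\cdot\tfrac52\sqrt n,$$
which is the stated bound. $\square$
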